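# What the edge density difference maximizes, and what its bootstrap can detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The E2D2 test for community structure maximizes the within-group minus the between-group edge density and calibrates the maximum by a bootstrap. We ask which partition attains the maximum. In an Erdős–Rényi network split into $K$ groups, the answer changes sharply at $2K\log K=\log n$. Below this point the maximizer isolates exactly the $K-1$ nodes of lowest degree, and above it the maximizer is balanced. For fixed $K$ we obtain the limiting null law and the exact detection threshold. We also prove that the Erdős–Rényi bootstrap of the maximum is asymptotically exact, even when a small fixed fraction of the nodes must lie outside the largest group. The Chung–Lu bootstrap behaves differently: its $p$-value is asymptotically at least $1/2$. This remains true when communities are planted, up to a sharp threshold of constant strength. Depending on the degree distribution, the test can miss an arbitrarily large ratio of within- to between-community edge probabilities.

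## 1 Introduction

A common way to decide whether a network has communities is to score every partition of its nodes and ask whether the best score is surprising. Yanchenko and Sengupta (2024), hereafter YS, use a scaled difference of edge densities, which estimates their Expected Edge Density Difference (E2D2) parameter. They compare the best score with bootstrap draws from a fitted Erdős–Rényi (ER) or Chung–Lu (CL) model. Only the value of the maximum enters the test. We ask *where the maximum is attained*, and the answer determines what the test can detect.

For example, take two equal communities in which an edge inside a community is $2.5$ times as likely as an edge across. Give the nodes degree weights that are uniform on $[0.03,0.57]$. We show that the best two-group partition asymptotically ignores the communities and splits off the 18% of nodes with the lowest weights. The $p$-value against the CL null converges to $1/2$.

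Existing theory does not describe such maxima at the precision a test needs. YS justify the ER bootstrap for one fixed partition. They leave open both the maximized statistic and a closed-form CL threshold. Other network bootstrap results concern U-statistics of latent positions and subgraph counts (Levin and Levina, 2019; Shao and Le, 2024). Limit laws for modularity concern given or recoverable partitions (Franke and Wolfe, 2016; Mitra et al., 2024), while results on optimal partitions of random graphs describe their leading-order value (Dembo et al., 2017; McDiarmid and Skerman, 2020).

Two known phenomena are related to our findings. Extreme degrees can govern the spectrum of an unnormalized Laplacian (von Luxburg et al., 2008; Bandeira, 2018). Plug-in $p$-values can be conservative when the mean of the statistic depends on a nuisance parameter (Robins et al., 2000).

Our contributions are to identify the maximizer under both null models, to determine the limiting behavior of both bootstrap $p$-values, and to locate the signal strength at which each test acquires power. Section 2 describes the maximizer and Section 3 treats the bootstrap. Section 4 computes examples, and Section 5 discusses limitations. Proofs are collected at the end.

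## 2 The maximizing assignment

### 2.1 Notation

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes with independent edges, and let $P=\mathsf EA$. Write $d_i$ for the degrees, $\bar d$ for their mean and $\hat p$ for the edge density.

An assignment $c$ splits the nodes into $K\ge2$ nonempty groups of sizes $n_1,\dots,n_K$. It has $m_{\rm in}$ within-group pairs and $m_{\rm out}$ between-group pairs. Put
$$r=m_{\rm in}\Big/\binom n2,\qquad v=\frac1{m_{\rm in}}+\frac1{m_{\rm out}},\qquad \ell(c)=n-\max_kn_k .$$
For a symmetric matrix $X$, let $U(c,X)$ be its mean over within-group pairs minus its mean over between-group pairs. The E2D2 estimator and its maximum are
$$T(c,A)=\frac{U(c,A)}{K\hat p},\qquad \tilde T(A)=\max_{c:\ \ell(c)\ge\ell_n}T(c,A).$$
The parameters $\gamma(c,P)$ and $\tilde\gamma(P)$ are the same expressions evaluated at $P$.

We call $\ell_n$ the *floor*. The floor $K-1$ gives the unrestricted maximum defined by YS. Their assumption A1 requires two groups of linear size, which for fixed $K$ corresponds to a floor $\beta n$ with $\beta>0$.

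As in their bootstrap theory, edge probabilities do not vanish. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one". Constants $C,c_0>0$ may change from line to line.

The following deterministic bound shows how degrees enter the statistic.

**Lemma 2.1.** *Let $n\ge2K$ and $p\in[0,1]$. Let $\xi$ have entries $A_{ij}-p$ and zero diagonal. For every $c$,*
$$\Big|U(c,A)-\frac vn\sum_in_{c_i}(d_i-\bar d)\Big|\le\frac{4K\|\xi\|}{n}.$$

The main term rewards placing low-degree nodes in small groups, regardless of who their neighbors are.

### 2.2 Erdős–Rényi model

Set $a_n=(2\log n)^{1/2}$ and $b_n=a_n-\log(4\pi\log n)/(2a_n)$, and define
$$Z_n=a_n\Big\{K\Big(\frac{n\hat p}{1-\hat p}\Big)^{1/2}\tilde T(A)-b_n\Big\}.$$
Let $H_K$ be the distribution function of
$$-\frac1{K-1}\sum_{j=1}^{K-1}\log(E_1+\dots+E_j),$$
where the $E_j$ are independent standard exponentials. In particular, $H_2$ is the Gumbel law.

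**Theorem 2.2.** *Let $A\sim ER(p_n)$ with $p_n\to p\in(0,1)$. Consider the unrestricted maximum with $2\le K\le\log^2n$, and fix $\epsilon>0$.*

*(a) If $2K\log K\le(1-\epsilon)\log n$, then w.h.p. the maximizing partition is unique. The $K-1$ nodes of lowest degree are singletons, and all other nodes form one group. For fixed $K$, $Z_n\to_dH_K$.*

*(b) If $2K\log K\ge(1+\epsilon)\log n$, then every maximizer satisfies $\sum_k|n_k/n-1/K|=o_p(1)$, and*
$$\tilde T(A)=(2+o_p(1))\Big\{\frac{(1-p)\log K}{npK}\Big\}^{1/2}.$$

### 2.3 Heterogeneous degrees

Now fix $K$ and $\rho\in[0,1)$, and let $n$ be even. Consider the degree-corrected block model
$$P_{ij}=\theta_i\theta_j(1+\rho z_iz_j),$$
where $z_i=1$ for half of the nodes and $z_i=-1$ for the others. The CL null is $\rho=0$. The floor is $\max(K-1,\lceil\beta n\rceil)$ for a fixed $\beta\in[0,1/2)$.

*B1. The $\theta_i$ are i.i.d. on an interval $[\theta_-,\theta_+]$, with a density bounded away from zero and infinity. Also $\theta_->0$ and $(1+\rho)\theta_+^2<1$.*

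Let $w=\theta/\mathsf E\theta$, with range $[w_-,w_+]$, and let $z$ be an independent random sign. For a measurable assignment $f(w,z)\in\{1,\dots,K\}$, put
$$x_k=\mathsf P(f=k),\qquad y_k=\mathsf E[w;f=k],\qquad \zeta_k=\mathsf E[wz;f=k],$$
$$G_\rho(f)=\frac{|y|^2+\rho|\zeta|^2-|x|^2}{K|x|^2(1-|x|^2)}.\tag{1}$$
Call $x$ *admissible* if $\max_kx_k\le1-\beta$ and $\max_kx_k<1$. Let $\Gamma(\rho)$ be the supremum of (1) over assignments with admissible $x$. This function is continuous and nondecreasing, and we define
$$\rho^*=\max\{\rho\in[0,1]:\Gamma(\rho)=\Gamma(0)\}.$$
The *blind range* consists of $\rho=0$ and all $\rho<\rho^*$.

*B2. Either $\beta>0$, or $\Gamma(0)>(1-w_-)/K$.*

B2 is automatic under A1. For $\beta=0$, it says that singletons are not optimal.

An assignment is *sorted* if its groups are consecutive in the ordering of the weights. Let $L_\theta$ be the Lorenz curve of the weights, so that $L_\theta(u)$ is the share of total weight held by the lowest fraction $u$ of nodes. Let $L$ be its population version. For any Lorenz curve $L'$, let $\Psi(x,L')$ be (1) with $\rho=0$ and
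$$y_k=L'(x_1+\dots+x_k)-L'(x_1+\dots+x_{k-1}).$$
Put $\Psi(L')=\sup_x\Psi(x,L')$, the supremum being over admissible $x$. We say that *the optimal split is unique* if $\Psi(\cdot,L)$ has only one maximizer after zero coordinates are deleted.

Following YS, estimate the weights by $\hat\theta=\hat\lambda^{1/2}\hat u$, where $\hat\lambda$ is the leading eigenvalue of $A$ and $\hat u$ is its nonnegative unit eigenvector.

**Theorem 2.3.** *Under B1 and B2, $\tilde T(A)\to_p\Gamma(\rho)$, and $\Gamma(0)=\Psi(L)>0$. Throughout the blind range, every maximizer differs from a sorted assignment in $o_p(n)$ nodes, and*
$$\tilde T(A)=\Psi(L_\theta)+o_p(n^{-1/2})=\Psi(L_{\hat\theta})+o_p(n^{-1/2}).\tag{2}$$
*If in addition the optimal split is unique, then $\sqrt n\{\tilde T(A)-\Gamma(0)\}\to_d\mathsf N(0,\varsigma^2)$, where $\varsigma^2=\mathsf{Var}\,g(w)>0$. Here $g$ is continuous and has slope*
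$$\frac{2(y_k-|y|^2)}{K|x|^2(1-|x|^2)}\tag{3}$$
*on the $k$th weight interval of the optimal split.*

For a known weight law with a unique optimal split, this gives the CL threshold $\Gamma(0)+\varsigma\,\Phi^{-1}(1-\alpha)/\sqrt n$ at level $\alpha$. The limit law is the same for every $\rho$ in the blind range, so even this oracle threshold has limiting power $\alpha$ there.

## 3 Baseline-model test

The ER bootstrap draws $A^*\sim ER(\hat p)$. The CL bootstrap of YS resamples $n$ weights from $\hat\theta$ with replacement and draws $A^*$ from the CL model with those weights. We hold $K$ fixed and study the $p$-value with infinitely many bootstrap draws,
$$\hat\pi=\mathsf P\{\tilde T(A^*)\ge\tilde T(A)\mid A\}.$$

### 3.1 Test against the ER null

**Theorem 3.1.** *Fix $K$ and $p\in(0,1)$, and let $A\sim ER(p)$. There is $\beta_0=\beta_0(K,p)>0$ such that, for every sequence of floors $K-1\le\ell_n\le\beta_0n$, the ER bootstrap satisfies $\hat\pi\to_d\mathsf{Uniform}(0,1)$.*

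For a linear floor we have no limit law, and the proof does not need one. Estimating $p$ then moves the statistic by $O_p(n^{-3/2})$, so we must show that its distribution is spread over a larger scale. Anti-concentration is an established route to bootstrap validity (Chernozhukov et al., 2015). However, the general bound gives only the scale $n^{-3/2}$ here, even for Gaussian edge weights. We obtain a larger scale by perturbing the network in the direction of its own degree sequence, in the spirit of Chatterjee (2019).

The unrestricted maximum also has an exact detection threshold.

**Theorem 3.2.** *Fix $K$, $p\in(0,1)$ and $\lambda\ge0$. Let $A$ follow a block model with $K$ equal blocks and mean edge probability $p$. Suppose its within- and between-block probabilities satisfy*
$$p_{\rm in}-p_{\rm out}=\lambda\{2p(1-p)\log n/n\}^{1/2}.$$
*For the unrestricted maximum and the ER bootstrap, $\hat\pi\to_d\mathsf{Uniform}(0,1)$ if $\lambda<1$, and $\hat\pi\to_p0$ if $\lambda>1$.*

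The spectral test of Bickel and Sarkar (2016) is consistent as soon as $\sqrt n(p_{\rm in}-p_{\rm out})\to\infty$. The unrestricted E2D2 test therefore loses a factor of $\sqrt{\log n}$.

### 3.2 Test against the CL null

**Theorem 3.3.** *Assume B1 and B2, and use the CL bootstrap.*

*(a) In the blind range, $\hat\pi\ge1/2-o_p(1)$. Hence the rejection probability tends to zero at every level $\alpha<1/2$. If the optimal split is unique, then $\hat\pi\to_p1/2$.*

*(b) If $\rho>\rho^*$, then $\hat\pi\to_p0$.*

The reason is (2). Resampling the weights spreads $\tilde T(A^*)$ over a scale $n^{-1/2}$ around $\Psi(L_{\hat\theta})$. The observed statistic is much closer than that to the same point.

## 4 Size of the blind range

**Proposition 4.1.** *Let $K=2$.*

*(a) Every weight law satisfying B1 has $\rho^*>0$.*

*(b) For every $\rho<1$, some weight law satisfying B1 has $\rho^*>\rho$ for all $\beta\in[0,1/2)$.*

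*(c) Let $w$ be uniform on $[1-a,1+a]$ with $0<a<1$, and let $\beta\ge0$ be sufficiently small. Then B2 holds, the optimal split is unique, and*
$$\rho^*=\Gamma(0)=\frac a2\sqrt{1+a^2/4}.$$
*The optimal split separates the lowest fraction $\{1+a/2-(1+a^2/4)^{1/2}\}/2$ of the weights.*

The table evaluates (c). Its first row is the weight law used in the simulations of YS.

| $a$ | Fraction split off | $\rho^*$ | Critical within/between ratio $\frac{1+\rho^*}{1-\rho^*}$ |
|---|---|---|---|
| 0.2 | 4.8% | 0.100 | 1.22 |
| 0.5 | 11.0% | 0.258 | 1.69 |
| 0.9 | 17.7% | 0.493 | 2.95 |

## 5 Discussion

For fixed $K$, communities must outscore a partition based on degrees alone before the test can see them. With homogeneous degrees, that competing score vanishes as the network grows. With heterogeneous degrees it is a positive constant, so failure to reject the CL null is compatible with strong communities.

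Subtracting the fitted model before maximizing, as modularity does, removes this obstacle. With a linear floor, $\max_cU(c,A-\hat\theta\hat\theta^\top)$ is $O_p(n^{-1/2})$ when $\rho=0$ and stays bounded away from zero when $\rho>0$. This follows from the bounds in Steps 3 and 4 of the proof of Theorem 2.3.

Our results concern the exact maximum, and the bootstrap results hold $K$ fixed. They do not cover the greedy algorithm of YS, which may stop at another partition, or the re-estimation of $K$ in each bootstrap draw. The extreme-value asymptotics are logarithmic and may set in slowly. Theorem 3.1 also leaves open floors above $\beta_0n$, where the maximizer may be balanced and the degree term may vanish.

## Technical Proofs

Except in Lemma 2.1, $\xi=A-P$, with zero diagonal. Put $D=\xi\mathbf 1$ and $\sigma^2=p(1-p)$. We use three standard facts.

- With probability at least $1-n^{-10}$,
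$$\|\xi\|\le C\sqrt n,\qquad\|D\|_\infty\le C\sqrt{n\log n}.\tag{4}$$
- Let $S$ be a standardized sum of $m$ independent Bernoulli variables with parameters bounded away from $0$ and $1$. Then $\mathsf P(S\ge t)\sim\bar\Phi(t):=1-\Phi(t)$ uniformly for $0\le t=o(m^{1/6})$. Also $\log\mathsf P(S\ge t)\sim-t^2/2$ for $1\ll t\ll\sqrt m$. The same holds for $-S$ (Cramér's theorem; Petrov, 1975, Ch. VIII).
- A convex $b$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $t$ with probability at most $4e^{-t^2/(4b^2)}$ (Talagrand, 1995).

### Lemma 2.1

Let $Z$ be the $n\times K$ membership matrix, and let $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/n$. Then $U(c,X)=\frac12\langle u,X\rangle$, where
$$u=vZZ^\top-J/m_{\rm out}-I/m_{\rm in}.$$
This matrix has zero diagonal, and
$$\sum_{i<j}u_{ij}=0,\qquad\sum_{i<j}|u_{ij}|=2,\qquad\sum_{i<j}u_{ij}^2=v.$$
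Put $\chi=u\mathbf 1$. Since $\mathbf 1^\top\chi=0$,
$$u=\Pi u\Pi+(\chi\mathbf 1^\top+\mathbf 1\chi^\top)/n.\tag{5}$$
The nuclear norm of $\Pi u\Pi=v\Pi ZZ^\top\Pi-\Pi/m_{\rm in}$ is at most
$$\frac{2vm_{\rm out}}n+\frac{n-1}{m_{\rm in}}=\frac{2(n-1)}{m_{\rm in}}\le\frac{8K}n.$$
Hence $U(c,A)=U(c,\xi)$ is within $4K\|\xi\|/n$ of $\chi^\top\xi\mathbf 1/n$. Finally, $\chi_i-vn_{c_i}$ does not depend on $i$, so $\chi^\top\xi\mathbf 1=v\sum_in_{c_i}(d_i-\bar d)$. ∎

### The smallest degrees

The next lemma is classical for ER graphs (Bollobás, 2001, Ch. 3). Write $p$ for $p_n$. Put $Y_i=-D_i/(\sigma\sqrt n)$ and $s_n=\sigma(2\log n/n)^{1/2}$.

**Lemma A.1.** *In the models of Theorems 2.2 and 3.2:*

*(i) The points $a_n(Y_i-b_n)$ converge to a Poisson process of intensity $e^{-x}dx$.*

*(ii) If $t\ge0$ and $n\bar\Phi(t)\to\infty$, then $\#\{i:Y_i\ge t\}=(1+o_p(1))n\bar\Phi(t)$.*

*(iii) In the ER case, w.h.p. the $\lceil\log n\rceil$ smallest degrees all equal $np-(1+o(1))ns_n$ and differ pairwise by at least $n^{0.4}$.*

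*Proof.* Each degree has mean $(n-1)p$ and variance $n\sigma^2+O(\log n)$. Deleting the edges among $j$ fixed nodes makes their degrees independent and changes each by at most $j$. By Cramér's theorem,
$$\mathsf P(Y_{i_1}\ge t_1,\dots,Y_{i_j}\ge t_j)\sim\prod_k\bar\Phi(t_k)$$
uniformly for $0\le t_k\le2a_n$. Factorial moments give (i), and Chebyshev's inequality gives (ii).

For (iii), choose $t$ with $n\bar\Phi(t)=\log^2n$. Then $t\sim a_n$, so (i) and (ii) locate the degrees. By the local de Moivre–Laplace theorem, each degree value with $Y_i\ge t$ has probability $O(n^{-3/2}\log^3n)$, also after conditioning on one edge. The expected number of pairs of such nodes with degrees within $n^{0.4}$ is therefore $O(n^{-0.1}\log^5n)$. ∎

### Theorem 2.2

Put $t_n=2\sigma(K\log K/n)^{1/2}$, so that $t_n^2/s_n^2=2K\log K/\log n$. Fix a small $\delta>0$ and write $\ell=\ell(c)$.

*Step 1: upper bounds.* Since $|u_{ij}|\le v$, Bernstein's inequality gives
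$$\mathsf P\{U(c,\xi)>t\}\le\exp\{-(1-o(1))t^2/(2\sigma^2v)\}\qquad\text{for }0<t=o(1).$$
For each $\ell\le\delta n$ there are at most $(enK/\ell)^\ell$ partitions, and each has $1/v=rm_{\rm out}\ge(1-4\delta)\ell n$. Allow failure probability $(\log n)^{-\ell}$ for this value of $\ell$. Then w.h.p., for all $c$ with $\ell\le\delta n$,
$$U(c,\xi)\le s_n\Big[\Big\{\frac{\log(n/\ell)}{(1-4\delta)\log n}\Big\}^{1/2}+o(1)\Big].\tag{6}$$

Every assignment has $m_{\rm out}=\frac12\sum_kn_k(n-n_k)\ge\ell n/2$. Thus $\ell\ge\delta n$ implies
$$\binom n2v=\frac1r+\frac1{1-r}\le\frac1r+\frac1\delta.$$
A union bound over $K^n$ assignments shows that w.h.p., for all $c$ with $\ell\ge\delta n$,
$$U(c,\xi)\le(1+o(1))(Kr)^{-1/2}t_n+o(s_n).\tag{7}$$
Note that $Kr\ge1-o(1)$ for every $c$.

*Step 2: part (a).* Let $S$ be the set of nodes outside the largest group, and suppose $\ell\le n^{1/4}$. There are $\sum_{i\in S}d_i+O(\ell^2)$ between-group edges. Also $m_{\rm out}=\ell n+O(\ell^2)$ and $r=1-O(\ell/n)$. If $\hat p_{\rm out}$ is the between-group density, then $U(c,A)=(\hat p-\hat p_{\rm out})/r$. Therefore
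$$nU(c,A)=\bar d-\frac1\ell\sum_{i\in S}d_i+O(\ell).\tag{8}$$

Here $K\le\log n$ and $\bar d=np+O_p(1)$. By Lemma A.1(iii), taking $S$ to be the $K-1$ lowest-degree nodes gives $U=(1+o_p(1))s_n$. By (6) and (7), this exceeds the value of every assignment with $\ell\ge n^{1/4}$, provided $\delta$ is small.

Any other set of at least $K-1$ nodes has a mean degree larger by at least $n^{0.4}/K$. This is much larger than the error in (8), so the maximizer is as claimed. For fixed $K$, (8) and Lemma A.1(i) give the limit law, because the largest points of the Poisson process are $-\log(E_1+\dots+E_j)$.

*Step 3: a balanced assignment in case (b).* Now $K\to\infty$. We combine a second moment bound with concentration, following Frieze (1990).

Let $b=\lfloor n/K\rfloor$, $m=\binom b2$ and $\tau=\sigma(2mb\log K)^{1/2}$. There are $K^{n+o(n)}$ labelled partitions of the first $Kb$ nodes into groups $V_k$ of size $b$. Let $X_k(c)$ be the sum of $\xi$ over the pairs in $V_k$, and let $\mathcal E_c$ be the event that $X_k(c)\ge\tau$ for all $k$. Cramér's theorem gives $\mathsf P(\mathcal E_c)=K^{-n+o(n)}$.

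For two such partitions $c,c'$, put
$$\eta_{kl}=|V_k\cap V_l'|/b,\qquad q_k=\sum_l\eta_{kl}^2,\qquad q_l'=\sum_k\eta_{kl}^2.$$
Call a cell $(k,l)$ *heavy* if $\eta_{kl}\ge1/\log K$, and let $h$ be the sum of $\eta_{kl}$ over heavy cells. Both $\sum_k\sqrt{q_k}$ and $\sum_l\sqrt{q_l'}$ are at most $h+K/\sqrt{\log K}$.

Apply Chernoff's bound, with parameter $\tau/(m\sigma^2)=o(1)$, to
$$\sum_k\frac{X_k(c)}{1+q_k}+\sum_l\frac{X_l(c')}{1+q_l'}.$$
Write $\Sigma=\sum_k(1+q_k)^{-1}+\sum_l(1+q_l')^{-1}$. The displayed sum is at least $\tau\Sigma$ on $\mathcal E_c\cap\mathcal E_{c'}$. The groups $V_k$ and $V_l'$ share at most $m\eta_{kl}^2$ pairs, so the inequality $2st\le s^2+t^2$ bounds its variance by $m\sigma^2\Sigma$. Since $(1+q)^{-1}\ge1-\sqrt q/2$,
$$\mathsf P(\mathcal E_c\cap\mathcal E_{c'})\le K^{-b\Sigma+o(n)}\le K^{-2n+bh+o(n)}.$$

Given $c$ and $\eta$, there are at most $(2\log K)^nK^{b(K-h)}=K^{n-bh+o(n)}$ choices of $c'$. Indeed, once we choose which nodes lie in heavy cells, each of them has at most $\log K$ possible labels. There are $K^{o(n)}$ matrices $\eta$. The number of events $\mathcal E_c$ that occur thus has mean $K^{o(n)}$ and second moment at most $K^{o(n)}$. Consequently $\mathsf P(\bigcup_c\mathcal E_c)\ge K^{-o(n)}$.

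The function $\max_c\sum_kX_k(c)$ is convex and $\sqrt{Km}$-Lipschitz, and $(K\tau)^2/(Km)\asymp n\log K$. By Talagrand's inequality it is at least $(1-o_p(1))K\tau$. Placing the leftover nodes in distinct groups changes the within-group sum by at most $n=o(K\tau)$. For the resulting assignment,
$$U(c,\xi)=v\sum_{\text{within}}\xi_{ij}-\frac1{m_{\rm out}}\sum_{i<j}\xi_{ij}\ge(1-o_p(1))\frac\tau m=(1-o_p(1))t_n.$$

Together with (6) and (7), this gives $\max_cU=(1+o_p(1))t_n$ and forces $Kr\to_p1$ at every maximizer. Finally, with $x_k=n_k/n$ we have $r=|x|^2+O(1/n)$ and $\sum_k|x_k-1/K|\le(K|x|^2-1)^{1/2}$. ∎

### Theorem 2.3

We need a triangular-array form of the Lorenz central limit theorem of Goldie (1977). Let $Q$ be the quantile function of $w$, which is continuous by B1.

**Lemma A.2.** *Suppose quantile functions $Q_n$ converge uniformly to $Q$. Let $\Lambda_n(u)=\int_0^uQ_n$, and let $\Lambda_n^*$ be the corresponding function for an i.i.d. sample of size $n$ from $Q_n$. Then $\sqrt n(\Lambda_n^*-\Lambda_n)$ converges weakly in $C[0,1]$ to the centered Gaussian process with the covariance of $u\mapsto\min\{w,Q(u)\}$.*

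*Proof.* For any law, $\Lambda(u)=\max_q\{\mathsf E\min(w,q)-(1-u)q\}$, and a $u$-quantile attains the maximum. Let $\mathbb G_n(q)$ be the normalized empirical process of $\min(w,q)$. Its increments have variance at most $(q-q')^2$, so it is tight, and it converges by Lindeberg's theorem. The quantity $\sqrt n(\Lambda_n^*-\Lambda_n)(u)$ lies between the values of $\mathbb G_n$ at $Q_n(u)$ and at the sample $u$-quantile. Both points converge to $Q(u)$ uniformly in $u$. ∎

*Step 0: reduction to $\beta>0$.* If $\max_kx_k=1-t$, then
$$|y|^2\le1-2w_-t+O(t^2),\qquad|\zeta|^2=O(t^2),\qquad|x|^2=1-2t+O(t^2).$$
Hence $G_\rho\le(1-w_-)/K+O(t)$. If $\ell(c)\le\delta n$, then $\hat p_{\rm out}\ge(\min_id_i-\ell(c))/n$, and so
$$T(c,A)\le(1-w_-)/K+O(\delta)+o_p(1).$$
Up to $o_p(1)$, the same bounds hold for empirical, estimated and resampled weights, because $\|\hat\theta-\theta\|_\infty=o_p(1)$ by Step 4. By B2, the case $\beta=0$ therefore follows from the case of a small positive $\beta$. Assume $\beta>0$ from now on.

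*Step 1: sorting.* For an assignment $c$, let $G_{\rho,n}(c)$ be (1) with
$$x_k=\frac{n_k}n,\qquad y_k=\frac{\sum_{c_i=k}\theta_i}{\sum_i\theta_i},\qquad\zeta_k=\frac{\sum_{c_i=k}z_i\theta_i}{\sum_i\theta_i}.$$
If $s$ is the within-group share of $\sum_{i<j}P_{ij}$, then $\gamma(c,P)=(s-r)/\{Kr(1-r)\}$. Since $\sum_k\zeta_k=O_p(n^{-1/2})$, it follows that $\gamma(c,P)=G_{\rho,n}(c)+O_p(1/n)$ uniformly in $c$.

Label the groups so that $y_1\le\dots\le y_K$. Let $c'$ be the sorted assignment with the same sizes that gives the lowest weights to group 1, the next to group 2, and so on. By the rearrangement inequality, $\langle y,y'-y\rangle\ge0$. Hence
$$|y'|^2\ge|y|^2+|y'-y|^2.\tag{9}$$
Thus $\max_cG_{0,n}(c)=\Psi(L_\theta)+O(1/n)$. The same argument in the population gives $\Gamma(0)=\Psi(L)$, and the split at the median shows that this is positive.

*Step 2: the effect of $\rho$.* The quantity $|y|^2+\rho|\zeta|^2$ is convex in the weight totals of the groups within the two blocks. Given the group sizes in each block, a linear function of these totals is maximized by sorting within each block. We may therefore restrict to assignments sorted within each block, both in the sample and in the population.

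Such assignments are indexed by a compact set of parameters $\tau$, consisting of a size vector and a label order for each block. Rounding the sizes costs $O(1/n)$. By Lemma A.2 applied to each block, $\sqrt n\{G_{\rho,n}(\tau)-G_\rho(\tau)\}$ is tight in the space of continuous functions. In particular, $\max G_{\rho,n}\to_p\Gamma(\rho)$.

Let $\mathcal M$ be the set of population maximizers. An empirical maximizer $\hat\tau$ is within $o_p(1)$ of some $\tau\in\mathcal M$. Equicontinuity and $G_\rho(\hat\tau)\le G_\rho(\tau)$ then give
$$\max G_{\rho,n}=\max_{\mathcal M}G_{\rho,n}+o_p(n^{-1/2}).$$
If $\rho<\rho^*$, then $\zeta=0$ on $\mathcal M$, since otherwise $G_{\rho^*}$ would exceed $\Gamma(0)$. The empirical $|\zeta|^2$ is then $O_p(1/n)$ uniformly on $\mathcal M$. Since also $G_{\rho,n}\ge G_{0,n}$, throughout the blind range
$$\tilde\gamma(P)=\Psi(L_\theta)+o_p(n^{-1/2}).\tag{10}$$

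*Step 3: edge noise.* Uniformly in $c$,
$$T(c,A)=\gamma(c,P)+\frac{U(c,\xi)}{K\hat p}+O_p(1/n),\qquad U(c,\xi)=\frac v2\operatorname{tr}(Z^\top\xi Z)-\frac{\mathbf 1^\top\xi\mathbf 1}{2m_{\rm out}}.$$
Since $v=O(n^{-2})$, we have $|U(c,\xi)|\le C\|\xi\|/n$. Hence $\tilde T(A)\to_p\Gamma(\rho)$. Moreover, if $c$ and $c'$ have the same group sizes and differ in $\epsilon n$ nodes, then
$$|U(c,\xi)-U(c',\xi)|\le C\sqrt\epsilon\,\|\xi\|/n.\tag{11}$$

Let $\hat c$ maximize $T$, with $\rho$ in the blind range. Then $G_{\rho,n}(\hat c)\to_p\Gamma(0)$. If $\rho>0$, the bound $G_{\rho^*,n}(\hat c)\le\Gamma(0)+o_p(1)$ forces $\zeta(\hat c)\to_p0$. In either case $G_{0,n}(\hat c)\to_p\Gamma(0)$, so (9) gives $|y'-y|\to_p0$ for the sorted version $c'$ of $\hat c$.

Let $S$ and $S'$ be the unions of the first $j$ groups of $\hat c$ and $c'$. They have equal size, and their total weights differ by $\sum_{i\in S\triangle S'}|\theta_i-q|$, where $q$ is the cutoff defining $S'$. This sum is $o_p(n)$ and the weight law has no atoms, so $|S\triangle S'|=o_p(n)$. Thus $\hat c$ and $c'$ differ in $o_p(n)$ nodes.

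There are only polynomially many sorted assignments, so Hoeffding's inequality gives $U(c',\xi)=O_p(\sqrt{\log n}/n)$. By (11), $U(\hat c,\xi)=o_p(n^{-1/2})$. This shows $\tilde T(A)\le\tilde\gamma(P)+o_p(n^{-1/2})$. Evaluating $T$ at a maximizer of $\gamma(\cdot,P)$ gives the reverse bound. With (10), this proves the first equality in (2).

*Step 4: estimated weights.* Put $\phi_i=z_i\theta_i$. Up to a bounded diagonal matrix,
$$A=\theta\theta^\top+\rho\phi\phi^\top+\xi,$$
where $|\phi|=|\theta|$ and $\langle\phi,\theta\rangle=O_p(\sqrt n)$. Since $\rho<1$, the Weyl and Davis–Kahan inequalities give $\hat\lambda=|\theta|^2+O_p(\sqrt n)$ and $|\hat\theta-\theta|=O_p(1)$. Substituting into $\hat\theta=A\hat\theta/\hat\lambda$ yields
$$\hat\theta=\kappa\theta+e,\qquad e=\kappa'\phi+\xi\theta/\hat\lambda+e',$$
where $\kappa-1$, $\kappa'$ and $|e'|$ are all $O_p(n^{-1/2})$. In particular, $|e|=O_p(1)$ and $\|e\|_\infty=o_p(1)$.

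Let $S_j$ and $\hat S_j$ index the $j$ smallest entries of $\theta$ and of $\hat\theta$. Uniformly in $j$, the Glivenko–Cantelli theorem gives $\sum_{S_j}\phi_i=o_p(n)$, and Hoeffding's inequality gives $\mathbf 1_{S_j}^\top\xi\theta=O_p(n\sqrt{\log n})$. Hence $\sum_{S_j}e_i=o_p(\sqrt n)$.

Also $|S_j\triangle\hat S_j|=o_p(n)$ uniformly in $j$, so Cauchy–Schwarz gives $\sum_{\hat S_j}e_i=o_p(\sqrt n)$. Finally,
$$\sum_{\hat S_j}e_i\le\sum_{\hat S_j}\hat\theta_i-\kappa\sum_{S_j}\theta_i\le\sum_{S_j}e_i.$$
Lorenz curves are scale invariant, so $\|L_{\hat\theta}-L_\theta\|_\infty=o_p(n^{-1/2})$. This completes the proof of (2).

*Step 5: the Gaussian limit.* By Lemma A.2 and the delta method, $\sqrt n\{\Psi(x,L_\theta)-\Psi(x,L)\}$ converges to a continuous centered Gaussian process $\mathcal Z(x)$. The influence function of $y_k$ has slope $1-y_k$ on the $k$th weight interval and slope $-y_k$ elsewhere. This gives (3).

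The variance of $\mathcal Z(x)$ can vanish only if all nonzero $y_k$ are equal. In that case $|y|^2\le|x|^2$, so $\Psi(x,L)\le0$. The variance is therefore positive at every maximizer. If the optimal split is unique, $\mathcal Z$ takes the same value at all maximizers, and the equicontinuity argument of Step 2 gives the normal limit. ∎

### Theorem 3.1

Write $\ell=\ell_n$ and $F(A)=\max_cU(c,A)$, and set
$$R=\log(n/\ell),\qquad\omega=\frac1{n\sqrt\ell},\qquad h=\omega(\ell R)^{1/4}.$$
By taking $\beta_0$ small, we may assume that $R$ exceeds any given constant. Note that $\ell R\ge\log n$, so $h/\omega\to\infty$.

Every candidate has $v\le C/(\ell n)$, $\|\chi\|_1\le4$ and $|\chi|\le\sqrt{2nv}$. On the event (4) we have $|D|\le Cn$, so Lemma 2.1 gives $|F|\le C/\sqrt\ell$.

*Step 1: estimating $p$ moves the statistic by $O_p(\omega)$.* Let $p'=p+O(1/n)$, and couple $A'\sim ER(p')$ monotonically with $A$. Given either graph, the other is obtained by independently adding non-edges, or independently deleting edges, with a common probability $\epsilon=O(1/n)$.

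Evaluate $U$ at a maximizer for the given graph. Since the $u_{ij}$ sum to zero, the change has conditional mean $-\epsilon F$ and conditional variance at most $\epsilon v=O(\omega^2)$. Applying this in both directions gives $F(A')=F(A)+O_p(\omega)$. The density of $A'$ is $p+O_p(1/n)$, and therefore
$$Kp\,\tilde T(A')=F(A)+O_p(\omega).\tag{12}$$

*Step 2: a lower bound on $F$.* For large $R$ we have $n\bar\Phi(\sqrt R)\ge n^{1/3}\ell^{2/3}\ge2\ell$. By Lemma A.1(ii), w.h.p. there are $\ell$ nodes with $D_i\le-\sigma\sqrt{nR}$. Split these into $K-1$ groups and put all other nodes in one group. Then $v\ge1/(\ell n)$, and the main term of Lemma 2.1 is
$$\frac vn\sum_{\text{these }i}(n-\ell-n_{c_i})(\bar d-d_i)\ge\frac\sigma2\sqrt{R/n}-O_p(1/n).$$
The error in that lemma is at most $C/\sqrt n$. Hence $F\ge\frac\sigma4\sqrt{R/n}$ w.h.p.

*Step 3: anti-concentration.* We claim that
$$\sup_x\mathsf P(|F-x|\le h)\to0.\tag{13}$$
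Since $h=o(\sqrt{R/n})$, Step 2 lets us assume $x\ge\frac\sigma5\sqrt{R/n}$.

Choose a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi'\le C/h$ and $|\psi''|\le C/h^2$. Require also that $\psi'\ge c_0/h$ on $[x-h,x+h]$ and that $\psi'=0$ outside $[x-2h,x+2h]$.

Put $D_{ij}=D_i-\xi_{ij}$, which is independent of $A_{ij}$, and let $W=\sum_{i\ne j}\xi_{ij}D_{ij}$. Products of $\xi$ along distinct two-edge paths are orthogonal, so
$$|\mathsf E\,\psi(F)W|\le(\mathsf EW^2)^{1/2}\le Cn^{3/2}.\tag{14}$$

Let $F^1$ and $F^0$ be the values of $F$ with $A_{ij}$ set to $1$ and to $0$. Then
$$\mathsf E\,\psi(F)\xi_{ij}D_{ij}=\sigma^2\,\mathsf E\,D_{ij}\{\psi(F^1)-\psi(F^0)\}.$$
Let $u$ belong to a maximizer for $A$. If $A_{ij}=0$, then $F^1\ge F+u_{ij}$. If $A_{ij}=1$, then $F^0\ge F-u_{ij}$. Write $D_{ij}=D_{ij}^+-D_{ij}^-$. Since $(D_{ij},F^0,F^1)$ is independent of $A_{ij}$, the last expectation is at least
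$$\mathsf E\Big[\frac{1-A_{ij}}{1-p}D_{ij}^+\{\psi(F+u_{ij})-\psi(F)\}+\frac{A_{ij}}pD_{ij}^-\{\psi(F-u_{ij})-\psi(F)\}\Big].$$
Summing over $i\ne j$ and applying Taylor's theorem gives
$$\sigma^{-2}\,\mathsf E\,\psi(F)W\ge\mathsf E\,\psi'(F)V-\frac{C\sqrt{n\log n}}{h^2\ell n},\tag{15}$$
where
$$V=\sum_{i\ne j}u_{ij}\Big\{\frac{1-A_{ij}}{1-p}D_{ij}^+-\frac{A_{ij}}pD_{ij}^-\Big\}.$$

Replacing $D_{ij}$ by $D_i$ changes $V$ by $O(1)$. With $g_i=D_i^+/(1-p)+D_i^-/p$, this gives
$$V=\chi^\top D-\sum_{i,j}g_iu_{ij}\xi_{ij}+O(1).$$
On the event (4), the decomposition (5) bounds the double sum in absolute value by
$$\frac{8K}n\|g\|_\infty\|\xi\|+\frac4n\|g\|_\infty\|D\|_\infty+\frac4n|g|\,\|\xi\|\le C\sqrt n.$$
On the same event, Lemma 2.1 gives $\chi^\top D\ge nF-C\sqrt n$. Because $R$ is large, it follows that $V\ge c_0\sqrt{nR}$ whenever (4) holds and $\psi'(F)\ne0$. The complement of (4) contributes negligibly, since $|V|\le Cn$ always.

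Combining (14) and (15), we obtain
$$\mathsf P(|F-x|\le h)\le C\frac{hn}{\sqrt R}+C\frac{\sqrt{\log n}}{h\ell n\sqrt R}+o(1)\le C(\ell R)^{-1/4}+o(1).$$
This proves (13).

*Step 4: conclusion.* Let $S_{p'}(t)=\mathsf P_{p'}(\tilde T\ge t)$. By (12) and (13), for every fixed $M$,
$$\sup_{|p'-p|\le M/n}\ \sup_t|S_{p'}(t)-S_p(t)|\to0,$$
and the largest jump of $S_p$ tends to zero. Since $\hat p-p=O_p(1/n)$, we have $\hat\pi=S_p(\tilde T(A))+o_p(1)$, which is asymptotically uniform. ∎

### Theorem 3.2

Theorem 2.2(a) holds along every sequence $p_n\to p$, and $H_K$ is continuous. Applying it conditionally to $A^*$ gives $\hat\pi=1-H_K(Z_n)+o_p(1)$.

If $\lambda>1$, the planted assignment has $U=\lambda s_n+O_p(1/n)$. Hence $Z_n\to_p\infty$.

Now let $\lambda<1$. Every assignment has $U(c,P)\le\lambda s_n$. The off-diagonal entries $P_{ij}-p$ are $O(s_n)$ and have zero row sums, so their sum over between-group pairs is $O(\ell(c)^2s_n)$. Thus $U(c,P)=O(\delta s_n)$ whenever $\ell(c)\le\delta n$.

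The noise bounds (6) and (7) still hold, and now $t_n=o(s_n)$. For small $\delta$, w.h.p. every assignment with $\ell(c)\ge n^{1/4}$ therefore has $U(c,A)\le(1-c_0)s_n$. Equation (8) is deterministic, and Lemma A.1(i) supplies the locations and spacings of the $K$ smallest degrees. As in Theorem 2.2(a), the maximizer isolates the $K-1$ lowest-degree nodes, and $Z_n\to_dH_K$. ∎

### Theorem 3.3

By Step 0 of Theorem 2.3, we may assume $\beta>0$. For $\rho=0$, Steps 1 and 3 of that proof require only uniform convergence of the empirical quantile function of the weights. They therefore apply to the resampled weights, whose Lorenz curve we call $L^*$, and give
$$\tilde T(A^*)=\Psi(L^*)+o_p(n^{-1/2}).$$
In particular, $\tilde T(A^*)\to_p\Gamma(0)$. Since $\tilde T(A)\to_p\Gamma(\rho)$, part (b) follows.

For (a), pass to a subsequence along which, almost surely, the quantile function of $\hat\theta$ converges uniformly and the error in (2) is $o(n^{-1/2})$. Condition on the data. By Lemma A.2,
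$$\mathcal Z_n(x)=\sqrt n\{\Psi(x,L^*)-\Psi(x,L_{\hat\theta})\}$$
converges weakly to the Gaussian process $\mathcal Z$ of Step 5.

Let $\hat x$ maximize $\Psi(\cdot,L_{\hat\theta})$ and let $x^*$ maximize $\Psi(\cdot,L^*)$. Then
$$\mathcal Z_n(\hat x)-o_p(1)\le\sqrt n\{\tilde T(A^*)-\tilde T(A)\}\le\mathcal Z_n(x^*)+o_p(1).$$
Both $\hat x$ and $x^*$ approach the set of maximizers of $\Psi(\cdot,L)$, on which $\mathcal Z$ is centered with positive variance. Given the data, $\hat x$ is deterministic, so the left inequality gives $\liminf\hat\pi\ge1/2$. If the optimal split is unique, both bounds converge to the same centered normal law, and $\hat\pi\to1/2$. ∎

### Proposition 4.1

Encode the two groups by $f(w,z)=\pm1$. Put $\mu=\mathsf Ef$, $\nu=\mathsf E[wf]$ and $\zeta=\mathsf E[wzf]$. Then (1) becomes
$$G_\rho=\frac{\nu^2+\rho\zeta^2-\mu^2}{1-\mu^4}.$$

*(a)* Replacing $f$ by $-f$ if necessary, assume $\nu\ge0$. Let $H=\{w:f(w,1)\ne f(w,-1)\}$, so that $|\zeta|\le\mathsf E[w;H]$.

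Let $f'=\operatorname{sign}(w-q)$ have mean $|\mu|$. This assignment is admissible, and $q$ is at most the median of $w$. Its value $\nu'=\mathsf E[wf']$ is at least $\nu_0:=\mathsf E|w-\operatorname{med}w|$. Moreover,
$$\nu'-\nu=\mathsf E[(w-q)(f'-f)]+q(|\mu|-\mu)\ge\mathsf E[|w-q|;H].$$
Hence $\nu'^2-\nu^2\ge\nu_0\,\mathsf E[|w-q|;H]$. Comparing $G_\rho(f)$ with $G_0(f')$ gives
$$\rho^*\ge\nu_0\inf_{H,\ q\le\operatorname{med}w}\frac{\mathsf E[|w-q|;H]}{\mathsf E[w;H]^2}.\tag{16}$$
If the density of $w$ is at most $M$ on $H$, then $\mathsf E[|w-q|;H]\ge\mathsf P(H)^2/(4M)$. So $\rho^*\ge\nu_0/(4Mw_+^2)>0$, where $M$ bounds the density everywhere.

*(b)* The right side of (16) is scale invariant. Spread masses $1/2$, $\epsilon$ and $1/2-\epsilon$ uniformly over $[\epsilon,2\epsilon]$, $[2\epsilon,2-\epsilon]$ and $[2-\epsilon,2]$, respectively. Let $h_1,h_2,h_3$ be the masses of $H$ in these intervals. Since $q\le2\epsilon$ and $h_3\le1/2$,
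$$\mathsf E[|w-q|;H]\ge\frac\epsilon2h_1^2+\frac{h_2^2}{4\epsilon}+(4-6\epsilon)h_3^2,\qquad\mathsf E[w;H]\le2\epsilon h_1+2h_2+2h_3.$$
By Cauchy–Schwarz, the infimum in (16) is at least $\{24\epsilon+4/(4-6\epsilon)\}^{-1}$. Also $\nu_0=1-O(\epsilon)$. Hence $\rho^*\ge1-O(\epsilon)$, and a rescaling of this law satisfies B1.

*(c)* An increasing threshold assignment has $\nu=\mu+\frac a2(1-\mu^2)$. With $\mu=\tan(\varphi/2)$,
$$G_0=\frac a2\sin\varphi+\frac{a^2}4\cos\varphi.$$
Its maximum is $g_0=\frac a2(1+a^2/4)^{1/2}$, attained only at $\mu=(1+a^2/4)^{1/2}-a/2$. This point is admissible for small $\beta$. Since $g_0>a/2=(1-w_-)/2$, B2 holds.

The assignment $f=z$ gives $\Gamma(\rho)\ge\rho$, so $\rho^*\le g_0$. For the reverse inequality, it suffices to show that
$$N:=\nu^2-\mu^2-g_0(1-\mu^4-\zeta^2)\le0$$
for every assignment sorted within each block. Let its means in the two blocks be $\mu\pm\eta$, where $|\mu|+|\eta|\le1$.

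If the two thresholds have opposite orientations, then up to symmetry
$$\nu=\mu(1-a\eta),\qquad\zeta=\eta+\tfrac a2(1-\mu^2-\eta^2).$$
For fixed $\eta$, $N$ is convex in $\mu^2$, and it is nonpositive at $\mu=0$ because $|\zeta|\le1$. At the other endpoint, $f$ is constant on one block, so the two orientations may be taken equal.

If the orientations are equal, then up to symmetry
$$\nu=\mu+\tfrac a2(1-\mu^2-\eta^2),\qquad\zeta=\eta(1-a\mu).$$
For fixed $\mu$, $N$ is convex in $\eta^2$, and it is nonpositive at $\eta=0$ by the definition of $g_0$. It remains to check $|\eta|=1-|\mu|$. If $\mu\le0$, then $\nu^2\le\mu^2$ and $|\zeta|\le1-\mu^2$, so $N\le0$. If $\mu\ge0$, then $\nu^2\ge\mu^2$ and
$$\frac a2(1-\mu^4-\zeta^2)-(\nu^2-\mu^2)=\frac a2\mu(1-\mu)^2\{2-\mu-a^2\mu+2a(1-\mu)\}\ge0.$$
Since $g_0\ge a/2$, again $N\le0$. ∎
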